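# Skeleton Expressivity of Adaptive Spectral Invariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral invariant Graph Neural Network (GNN) diagonalizes one fixed graph matrix before its first layer. Gai et al. (2025) proved that it counts homomorphisms from exactly the *parallel trees*, which arise from a tree skeleton by replacing edges with bundles of paths. We ask what is gained when every layer may build new matrices from its current features and diagonalize those. We determine exactly which skeletons become countable, for real symmetric and complex Hermitian matrices of every block size. Four levels appear. With ordinary symmetric matrices, unlimited depth adds only triangles to the skeleton, together with one exceptional skeleton, the 4-cycle. Real $2\times2$ blocks give the skeletons with no $K_4$ or 3-sun minor. The power of 2-FWL is reached precisely at real $3\times3$ or complex $2\times2$ blocks. Below this threshold, homomorphism expressivity does not exist. Without blocks, no number of diagonalizations simulates even a Subgraph GNN.

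## 1 Introduction

The eigenvalues and eigenspace projections of a graph carry global information that message passing misses, and many GNNs use them as features. Their expressive power is by now well studied. Fürer (2010) bounded them by the 2-FWL test. Rattan & Seppelt (2023), Arvind et al. (2024) and Zhang et al. (2024b) proved stronger bounds. Gai et al. (2025) gave an exact description in terms of parallel trees. More recent work treats truncated spectra (Flora et al., 2026) and graphs with a simple spectrum (Hordan et al., 2026).

In these results the matrix is fixed in advance. In practice it can be learned (Li et al., 2018; Dasoulas et al., 2021). It can also be complex, as for magnetic Laplacians (Huang et al., 2024), or have a small block for each pair of nodes, as for sheaf Laplacians (Bodnar et al., 2022). This raises a basic question: *is the tree skeleton a limit of spectral information, or only of diagonalizing once?*

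One might expect repeated diagonalization to recover all of 2-FWL. Diagonalization composes patterns in series, entrywise operations compose them in parallel, and 2-FWL counts the series-parallel graphs.

**Current work.** We show that this expectation fails for ordinary matrices, and we determine what holds instead (Theorem 3.1).

- **An exact classification.** For each field and block size, we find all skeletons $S$ such that the network counts every graph obtained from $S$ by inserting parallel edges.
- **A sharp threshold for 2-FWL.** The models form a strict hierarchy with four levels, the last of which is 2-FWL (Corollary 3.2). The lower bounds hold at every depth, on connected unlabeled simple graphs.
- **The role of homomorphism counts.** The first three levels have no homomorphism expressivity (Corollary 3.3). The first two break the Local 2-GNN upper bound of Gai et al., yet miss graphs that a Subgraph GNN separates (Corollary 3.4).

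## 2 Preliminaries

**Notations.** Graphs are finite, undirected and simple, and patterns are connected. We write $A$ for the adjacency matrix, $I$ for the identity, $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $X\bullet Y=XY+YX$. Multisets are written $\{\!\{\ \}\!\}$. Bridges count as biconnected components. Four small graphs will recur:

- the *diamond* is $K_4$ minus an edge;
- the *banner* is $C_4$ with a pendant edge;
- the *figure eight* consists of two 4-cycles sharing one vertex;
- the *sun* (or 3-sun) is a triangle with, for each edge, a new vertex adjacent to both ends.

### 2.1 Adaptive spectral invariant GNNs

Fix $\mathbb K\in\{\mathbb R,\mathbb C\}$ and a block size $s\ge1$. Let $M=(M_{ij})_{i,j\le s}$ be a Hermitian matrix with $M_{ij}\in\mathbb K^{V_G\times V_G}$, and write $M(u,v)=(M_{ij}(u,v))_{i,j}\in\mathbb K^{s\times s}$. If $M=\sum_\lambda\lambda P_\lambda$ is its spectral decomposition, its projection invariant is
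$$\mathcal P_M(u,v)=\{(\lambda,P_\lambda(u,v)):\lambda\text{ is an eigenvalue of }M\}.$$
The model $\mathsf{Spec}$ of Gai et al. refines node colors using $\mathcal P_A(u,v)$ as an edge feature.

The adaptive model $\mathsf{Spec}(\mathbb K,s)$ also updates the edge features. Initially $\chi^{(0)}(u)$ is constant, and $\chi^{(0)}(u,v)$ records whether $u,v$ are equal, adjacent, or neither. Every function $f$ from colors to $\mathbb K^{s\times s}$ defines a Hermitian matrix
$$M_f(u,v)=f(\chi^{(d)}(u,v))+f(\chi^{(d)}(v,u))^*.$$
With a perfect hash function, the update is
$$\begin{aligned}
\chi^{(d+1)}(u,v)&=\mathsf{hash}\big(\chi^{(d)}(u,v),\ \chi^{(d)}(u),\ \chi^{(d)}(v),\ (\mathcal P_{M_f}(u,v))_f\big),\\
\chi^{(d+1)}(u)&=\mathsf{hash}\big(\chi^{(d)}(u),\ \{\!\{\chi^{(d+1)}(u,v):v\in V_G\}\!\}\big).
\end{aligned}$$
Ranging over all $f$ covers every choice of learned weights and any number of channels.

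Two graphs are *equivalent* under the model if their multisets of node colors agree for every $d$. We write $\mathsf M\preceq\mathsf M'$ if $\mathsf M'$ separates every pair of graphs that $\mathsf M$ separates, and $\mathsf M\prec\mathsf M'$ if the converse fails in addition. Clearly $\mathsf{Spec}\preceq\mathsf{Spec}(\mathbb R,1)$.

### 2.2 Homomorphism and skeleton expressivity

A model *counts* $F$ if equivalent graphs $G,H$ always satisfy $\hom(F,G)=\hom(F,H)$. It *has a homomorphism expressivity* if, conversely, agreement on all counted patterns implies equivalence (Zhang et al., 2024a).

A *parallel edge* is a union of one or more internally disjoint paths with the same two endpoints. A *parallel $S$* is a simple graph obtained from $S$ by replacing each edge with a parallel edge whose internal vertices are new.

**Definition 2.1.** The *skeleton expressivity* of a model is the set of connected graphs $S$ such that the model counts every parallel $S$.

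Two cases follow from known results.

- $\mathsf{Spec}$ counts exactly the parallel trees (Gai et al., 2025, Theorem 3.3). Its skeleton expressivity is therefore the set of trees. Indeed, a biconnected component of a parallel tree has at most two vertices of degree above two. If $S$ has a cycle, replacing each edge by two paths violates this.
- 2-FWL counts exactly the graphs with no $K_4$ minor (Dvořák, 2010; Dell et al., 2018; Neuen, 2024). Inserting parallel edges preserves this class, so it is also the skeleton expressivity of 2-FWL.

## 3 Skeleton Expressivity of Adaptive Spectral Invariant GNNs

### 3.1 Main results

**Theorem 3.1.** *A connected graph $S$ belongs to the skeleton expressivity of $\mathsf{Spec}(\mathbb K,s)$ if and only if it satisfies the following condition.*

| $(\mathbb K,s)$ | Condition on $S$ |
|---|---|
| $(\mathbb R,1)$ | Every biconnected component is an edge or a triangle, or $S=C_4$. |
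| $(\mathbb C,1)$ | Every biconnected component is an edge or a triangle, except for at most one 4-cycle. |
| $(\mathbb R,2)$ | $S$ has neither $K_4$ nor the sun as a minor. |
| all others | $S$ has no $K_4$ minor. |

*Moreover, every $\mathsf{Spec}(\mathbb K,s)$ is bounded by 2-FWL, and the models in the last row are equivalent to 2-FWL.*

For example, $\mathsf{Spec}(\mathbb R,1)$ counts every parallel 4-cycle. It fails on some parallel 5-cycle, and on some parallel 4-cycle with one parallel edge attached.

### 3.2 Implications

#### 3.2.1 Comparison with 2-FWL

**Corollary 3.2.** *We have*
$$\mathsf{Spec}\prec\mathsf{Spec}(\mathbb R,1)\prec\mathsf{Spec}(\mathbb C,1)\prec\mathsf{Spec}(\mathbb R,2)\prec\mathsf{Spec}(\mathbb C,2)\equiv\mathsf{Spec}(\mathbb R,3)\equiv\text{2-FWL}.$$

*Proof.* The weak inequalities between the adaptive models follow from Lemmas B.2 and B.3. By Theorem 3.1, the four gaps are witnessed by the triangle, the banner, the 5-cycle and the sun, respectively. ∎

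#### 3.2.2 Existence of homomorphism expressivity

It would be natural to look for a larger pattern family that plays the role of parallel trees. No such family exists, which is why we classify skeletons.

**Corollary 3.3.** *No model $\mathsf M$ with $\mathsf{Spec}(\mathbb R,1)\preceq\mathsf M\preceq\mathsf{Spec}(\mathbb R,2)$ has a homomorphism expressivity.*

#### 3.2.3 Comparison with subgraph and local GNNs

We use the definitions of Zhang et al. (2024a). A Subgraph GNN colors $(u,v)$ by whether $u=v$, and repeatedly aggregates the colors of $(u,w)$ over the neighbors $w$ of $v$. A Local 2-GNN also aggregates the colors of $(w,v)$ over the neighbors $w$ of $u$. Both pool over $v$ and then over $u$. Gai et al. showed that Local 2-GNN is strictly stronger than $\mathsf{Spec}$.

**Corollary 3.4.** *Each of $\mathsf{Spec}(\mathbb R,1)$ and $\mathsf{Spec}(\mathbb C,1)$ is incomparable with Subgraph GNN and with Local 2-GNN. The model $\mathsf{Spec}(\mathbb R,2)$ is strictly stronger than both.*

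Corollaries 3.3 and 3.4 are proved in Appendix C.

### 3.3 Proof sketch

The full proof is in Appendix B. Spectral projections are polynomials in the matrix, so repeated diagonalization is as powerful as repeated *squaring*. Squaring yields $XY+YX$, but in general not $XY$. Larger blocks yield more products, and in each case we reduce the allowed skeletons to a point using the available ones.

For the lower bounds we need matrices whose products are invisible to squaring. Anticommuting matrices have this property. The difficulty is that the network also applies entrywise functions, which could expose the hidden products. We control these by placing the matrices in different Fourier components of a covering space. This gives obstructions for the 5-cycle, the diamond, the figure eight, the banner and the sun. An encoding lemma then turns each obstruction into a pair of simple graphs, for every skeleton that contains it as a minor.

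### 3.4 Extensions

The model applies to edge-labeled graphs once the labels are included in $\chi^{(0)}(u,v)$. The encoding step is then unnecessary, and the counterexamples become small.

**Corollary 3.5.** *There are two 5-regular graphs on 32 vertices, with edge labels $1,\dots,5$, that are equivalent under $\mathsf{Spec}(\mathbb C,1)$. One has 32 five-cycles labeled $1,2,3,4,5$ in cyclic order, and the other has none.*

The proof is in Appendix C.

## 4 Conclusion

The tree skeleton found by Gai et al. comes from diagonalizing only once. Repeated diagonalization has its own limit, however, and we have determined it for every field and block size.

The classification concerns skeletons at unbounded depth. An individual pattern may be counted even though it can be drawn on an excluded skeleton. For instance, the sun is itself a parallel triangle. We do not classify individual patterns or determine the depth needed to count them.

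# Appendix

## A Additional Related Work

**Jordan schemes.** Spaces of symmetric matrices closed under $\circ$ and $\bullet$ are the subject of the theory of Jordan schemes (Cameron, 2003). Klin et al. (2019) and Muzychuk et al. (2019) constructed Jordan schemes that are not symmetrized coherent configurations. Their work thus anticipates, for edge-colored graphs, a gap between our first level and 2-FWL. Qian & Morris (2026) study a multiset variant of 2-FWL and show that it still determines spectral projections, an observation close to one direction of Lemma B.2. To our knowledge, the classification of skeletons, the two intermediate levels, and Corollaries 3.3 and 3.4 are new.

**Classical ingredients.** Symmetrized products of three factors can be expressed through $\bullet$, while those of four cannot (Cohn, 1954). Recovering ordinary products from three blocks is the idea behind Jordan coordinatization, and anticommuting symmetric matrices span the classical spin factors (Jacobson, 1968). Our sign changes on covers are in the spirit of Cai et al. (1992). The graphs with no $K_4$ or sun minor were characterized by Bodlaender et al. (2017) as those of strongly chordal treewidth at most two.

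## B Proof of Theorem 3.1

Given symmetric matrices $X=(X_e)_{e\in E_S}$ indexed by a set $V$, write
$$\hom(S;X)=\sum_{h:V_S\to V}\ \prod_{e=\{a,b\}\in E_S}X_e(h(a),h(b)).$$
If $F$ is a parallel $S$, then $\hom(F,G)=\hom(S;X)$ with
$$X_e=A^{\ell_1}\circ\cdots\circ A^{\ell_m},\tag{1}$$
where $\ell_1,\dots,\ell_m\ge1$ are the lengths of the paths that replace $e$. Since $A\circ A=A$, every choice of weights of the form (1) comes from a simple graph $F$.

### B.1 Step 1: An algebraic description of equivalence

Let $\varphi:W\to W'$ be a linear bijection between spaces of real square matrices. We extend it complex-linearly and blockwise. It *respects* an operation if $W$ is closed under the operation and $\varphi$ commutes with it.

**Definition B.1.** The map $\varphi$ is a *$(\mathbb K,s)$-isomorphism* if $I,J\in W$, $\varphi(I)=I$, $\varphi(J)=J$, and $\varphi$ respects

1. transposition, the product $\circ$, and the map $X\mapsto XJ$;
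2. squaring of Hermitian $s\times s$ block matrices with blocks in the $\mathbb K$-span of $W$.

Since $W$ is closed under $\circ$ and contains $J$, it has a basis of 0/1 matrices that sum to $J$. We call these its *classes*. The map $\varphi$ sends classes to classes, so it respects all entrywise functions. It preserves entry sums and traces, because these are the entries of $JXJ$ and $J(I\circ X)J$.

**Lemma B.2.** *Graphs $G,H$ are equivalent under $\mathsf{Spec}(\mathbb K,s)$ if and only if some $(\mathbb K,s)$-isomorphism maps $A_G$ to $A_H$.*

*Proof.* Suppose $G,H$ are equivalent. Consider all pairs $X=(X_G,X_H)$ obtained by applying one real function to the colors $\chi^{(d)}(u,v)$ of both graphs, for some $d\ge1$. They form a vector space that contains $I,J,A$ and is closed under $\circ$.

By induction, $\chi^{(d)}(u,v)$ determines $\chi^{(d)}(v,u)$, so the space is closed under transposition. The row sum of $X$ at $u$ is a function of $\chi^{(d)}(u)$, which $\chi^{(d+1)}(u,v)$ records. Hence the space is closed under $X\mapsto XJ$, and $X_G,X_H$ have the same entry sum.

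Applying the last fact to $X\circ X$ shows that $X_G=0$ if and only if $X_H=0$. So $X_G\mapsto X_H$ is a linear bijection. A Hermitian matrix with blocks in the $\mathbb K$-span of this space equals some $M_f$. Its square $\sum_\lambda\lambda^2P_\lambda$ can be read from the next colors, which gives condition 2.

Conversely, let $\varphi$ be given. We claim that $\chi^{(d)}(u,v)$ and $\chi^{(d)}(u)$, as functions of $(u,v)$, are constant on each class $C$ and take the same values on $\varphi(C)$. This holds for $d=0$.

If it holds for $d$, then $\varphi$ maps each $M_f$ of $G$ to the corresponding matrix of $H$. By polarization, $\varphi$ respects $\bullet$ on Hermitian block matrices, and hence respects their powers. The two matrices therefore have equal power traces and equal spectra. Their spectral projections are given by the same polynomials, so they correspond under $\varphi$. This proves the claim for the new pair colors.

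If $X$ is the indicator matrix of a new pair color, then $XJ$ gives the multiplicity of that color in each row. This proves the claim for the new node colors. Finally, $\varphi$ preserves entry sums, so each node color occurs equally often in $G$ and $H$. ∎

**Lemma B.3.** *Let $\varphi$ be a $(\mathbb K,s)$-isomorphism, and let $X,Y,Z,D\in W$ with $D$ diagonal.*

1. *It respects $DX$ and $XD$. For symmetric $X,Y,Z$, it respects $X\bullet Y$ and $XYZ+ZYX$.*
2. *For $(\mathbb C,1)$, it respects $X\bullet Y$ for all $X,Y$.*
3. *For $(\mathbb R,2)$, it respects $XY$ and $YX$ whenever $X$ is symmetric. It is also a $(\mathbb C,1)$-isomorphism.*
4. *If $s\ge3$, or if $\mathbb K=\mathbb C$ and $s\ge2$, it respects all products.*

*Proof.* We may decrease $s$ by padding with zero blocks, and we may restrict from $\mathbb C$ to $\mathbb R$.

(1) We have $DX=(DJ)\circ X$, and transposition gives $XD$. Polarization gives $X\bullet Y$, and
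$$2(XYZ+ZYX)=X\bullet(Y\bullet Z)+Z\bullet(X\bullet Y)-Y\bullet(X\bullet Z).$$

(2) Each $X$ is a complex combination of the Hermitian matrices $X+X^\top$ and $i(X-X^\top)$, and $\bullet$ is bilinear.

(3) The upper right block of $\begin{pmatrix}X&Y\\Y^\top&0\end{pmatrix}^2$ is $XY$, and transposition gives $YX$. For the last claim, represent a Hermitian matrix $X+iY$ by the symmetric matrix $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$.

(4) Over $\mathbb C$, the first formula in (3) applies to Hermitian $X$, and hence to all $X$ by linearity. For $s\ge3$, the upper right block of
$$\begin{pmatrix}0&X&0\\X^\top&0&Y\\0&Y^\top&0\end{pmatrix}^2$$
is $XY$. ∎

A *coherent algebra* is a matrix algebra that contains $I,J$ and is closed under transposition and $\circ$. It is standard that $G,H$ are 2-FWL-equivalent if and only if an isomorphism of coherent algebras, respecting all these operations, maps $A_G$ to $A_H$ (see Fuhlbrück et al., 2021). Lemmas B.2 and B.3(4) therefore prove the last sentence of Theorem 3.1, and with it the last row of the table.

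### B.2 Step 2: Counting the allowed skeletons

Fix $\varphi$. Call a matrix, defined by the same formula on both sides, *visible* if it lies in $W$ and $\varphi$ maps it to its counterpart. If $\varphi(A_G)=A_H$, the weights (1) are symmetric and visible by Lemma B.3(1). The "if" direction of Theorem 3.1 thus follows from the next lemma.

**Lemma B.4.** *Let $\varphi$ be a $(\mathbb K,s)$-isomorphism for one of the first three rows of Theorem 3.1, and let $S$ satisfy the condition in that row. Then $\hom(S;X)=\hom(S;\varphi X)$ for all symmetric weights in $W$.*

*Proof.* We sum out vertices, keeping a visible diagonal weight at each remaining vertex. A leaf with weight $D$, attached by a visible edge weight $X$, multiplies the weight of its neighbor by the visible matrix $I\circ(XDJ)$. When one vertex remains, the count is a trace, which $\varphi$ preserves.

*Case $(\mathbb R,1)$.* A triangle attached at one vertex contributes the weight $I\circ(XDYD'Z)$, where $X,Y,Z$ are symmetric and $D,D'$ are diagonal. Substitute
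$$XD=X\bullet D-DX,\qquad D'Z=D'\bullet Z-ZD'.$$
Up to outer diagonal factors, every resulting term has the form
$$I\circ(X'YZ')=\tfrac12\, I\circ(X'YZ'+Z'YX')$$
with $X',Z'$ symmetric and visible. Such a term is visible. We can therefore remove edges and triangles one at a time. For $S=C_4$, symmetry of the weights gives
$$\operatorname{tr}(X_1X_2X_3X_4)=\tfrac12\sum_{u,v}\big((X_1X_2X_3+X_3X_2X_1)\circ X_4\big)(u,v),\tag{2}$$
which $\varphi$ preserves.

*Case $(\mathbb C,1)$.* The same reductions leave a single vertex or a 4-cycle with vertex weights. By linearity, assume these weights are diagonal classes $D_1,\dots,D_4$. Put $Y_i=D_iX_iD_{i+1}$, with indices modulo 4. The count is $\operatorname{tr}(Y_1Y_2Y_3Y_4)$. If all $D_i$ are equal, the $Y_i$ are symmetric and (2) applies.

Otherwise, observe that
$$Y_iY_{i+1}=\begin{cases}D_i\,(Y_i\bullet Y_{i+1})&\text{if }D_i\ne D_{i+1},\\ (Y_i\bullet Y_{i+1})\,D_{i+2}&\text{if }D_{i+1}\ne D_{i+2}.\end{cases}$$
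So $Y_iY_{i+1}$ is visible unless $D_i=D_{i+1}=D_{i+2}$, and this happens for at most one $i$. One of the groupings $(Y_1Y_2)(Y_3Y_4)$ and $(Y_2Y_3)(Y_4Y_1)$ thus has two visible factors $P,Q$. The count is the entry sum of $P\circ Q^\top$.

*Case $(\mathbb R,2)$.* We maintain a connected simple graph $T$ with a visible matrix on each oriented edge, transposed when the edge is reversed. Each edge is marked *light* or *heavy*. A light edge must carry a product of symmetric visible matrices. Let $T^+$ be $T$ with a new *tip* vertex adjacent to both ends of each heavy edge. We maintain that $T^+$ is a minor of $S$. Initially $T=S$ and all edges are light.

Leaves are removed as above. Suppose $w$ has exactly two neighbors $u,v$ and at least one light edge. Summing out $w$ gives a matrix $XDY$, which is visible by Lemma B.3(3).

- If $uv\notin E_T$, add $uv$ with this weight. Mark it light if both old edges were light, and heavy otherwise. In $T^+$, this contracts a light edge.
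- If $uv\in E_T$, multiply its weight entrywise by $XDY$ and mark it heavy. The old vertex $w$ can serve as its tip.

Both moves preserve the count and the invariant. Suppose no move applies and $T$ has more than one vertex. Choose a biconnected component $Q$ containing at most one cut vertex of $T$. It is 2-connected, since $T$ has no leaves. Having no $K_4$ minor, it has at least two vertices of degree two. One of them, $w$, is not a cut vertex, so both edges at $w$ are heavy.

If $Q$ is a cycle, the same reasoning shows that all its edges are heavy, so $T^+$ has a sun minor.

Otherwise $Q-w$ has at least as many edges as vertices, and contains a cycle $C$. By 2-connectivity, there are two paths from $w$ to $C$ that meet only in $w$. Contract these paths except for their first edges, and contract $C$ to a triangle in which their ends stay distinct. Together with the tips of the two edges at $w$, this gives a sun.

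Both cases contradict the assumption on $S$. Hence $T$ reduces to a single vertex. ∎

### B.3 Step 3: From weights to simple graphs

For a group $L=\mathbb F_2^m$, let $\mathcal T_L$ be the span of its translation matrices. This is a commutative coherent algebra of symmetric matrices. It is also spanned by the rank-one projections
$$E_\xi(x,y)=(-1)^{\xi\cdot(x+y)}/|L|\qquad(\xi\in L).$$

**Lemma B.5 (Covers).** *For $\xi\in L$, let $\varphi_\xi:W_\xi\to W'_\xi$ be linear bijections between spaces of matrices indexed by a set $B$. Assume that:*

1. *$\varphi_0$ is a $(\mathbb K,s)$-isomorphism;*
2. *each $\varphi_\xi$ fixes $I\in W_\xi$, and respects transposition and the squaring in Definition B.1;*
3. *for $X\in W_\xi$ and $Y\in W_\eta$, we have $X\circ Y\in W_{\xi+\eta}$ and $\varphi_{\xi+\eta}(X\circ Y)=\varphi_\xi(X)\circ\varphi_\eta(Y)$.*

*Then $\sum_\xi X_\xi\otimes E_\xi\mapsto\sum_\xi\varphi_\xi(X_\xi)\otimes E_\xi$ is a $(\mathbb K,s)$-isomorphism.*

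*Proof.* Products and transposes act separately on each component. The remaining conditions follow from $I=\sum_\xi E_\xi$, $J=|L|E_0$, and $E_\xi\circ E_\eta=E_{\xi+\eta}/|L|$. ∎

Call a connected graph $S_0$ a *$(\mathbb K,s)$-obstruction* if $\hom(S_0;X)\ne\hom(S_0;\varphi X)$ for some $(\mathbb K,s)$-isomorphism $\varphi$ and some symmetric weights in its domain.

**Lemma B.6 (Encoding).** *Suppose a connected graph $S$ has a $(\mathbb K,s)$-obstruction as a minor. Then there are connected graphs $G,H$, equivalent under $\mathsf{Spec}(\mathbb K,s)$, with $\hom(F,G)\neq\hom(F,H)$ for some parallel $S$, denoted $F$.*

*Proof.* Since $S$ is connected, we may assume that the branch sets of the minor partition $V_S$. Put weight $I$ on the edges inside branch sets. Put each given weight on one edge representing the corresponding edge of the obstruction, and put $J$ on all other edges. Then $\hom(S;X)\ne\hom(S;\varphi X)$.

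*The graphs.* Let the matrices in $W$ have order $n$. The symmetric matrices in $W$ have a 0/1 basis $C_1,\dots,C_r$ summing to $J$. Each $C_j$ is either diagonal or has zero diagonal. Set $\varepsilon_j=-1$ in the first case and $\varepsilon_j=1$ in the second. Put
$$k_j=(n+1)^j,\qquad\rho=1+n\sum_jk_j.$$
Choose $L=\mathbb F_2^m$ of size $N>2\rho$, and let $T_j$ be a sum of $k_j$ distinct nonidentity translations of $L$. Define
$$A_G=I\otimes(J-I)+\sum_j\varepsilon_j\,C_j\otimes T_j,\tag{3}$$
and define $A_H$ in the same way with $\varphi(C_j)$ in place of $C_j$.

These are symmetric 0/1 matrices with zero diagonal. Each fiber $\{u\}\times L$ induces a graph of minimum degree at least $N/2$, and any two fibers are joined by an edge. So both graphs are connected. Lemma B.5, with all $\varphi_\xi=\varphi$, shows that $\varphi\otimes\mathrm{id}$ is a $(\mathbb K,s)$-isomorphism on $W\otimes\mathcal T_L$. By Lemma B.2, $G$ and $H$ are equivalent.

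*Recovering the weights.* Let $\Pi=I\otimes J/N$. In either graph, $A-N\Pi$ commutes with $\Pi$ and has norm at most $\rho$. The eigenvalues of $A$ therefore exceed $\rho$ on the image of $\Pi$, and lie in $[-\rho,\rho]$ on its kernel.

Choose a polynomial $p$ with $p(\lambda)=N(\lambda-N+1)$ at every eigenvalue $\lambda>\rho$ of either graph, and with $p=0$ at zero and at all other eigenvalues. Then
$$p(A_G)=\sum_j\varepsilon_jk_j\,C_j\otimes J,\qquad p(A_H)=\sum_j\varepsilon_jk_j\,\varphi(C_j)\otimes J.\tag{4}$$

The numbers $\varepsilon_jk_j$ are distinct and nonzero. For each edge $e$, some polynomial without constant term, applied entrywise to (4), therefore gives $X_e\otimes J$ in $G$ and $\varphi(X_e)\otimes J$ in $H$. These two matrices are thus the same linear combination of weights of the form (1).

By multilinearity, there are finitely many coefficients $c_F$, indexed by graphs $F$ that are each a parallel $S$, such that
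$$\sum_Fc_F\hom(F,G)=N^{|V_S|}\hom(S;X)\ \ne\ N^{|V_S|}\hom(S;\varphi X)=\sum_Fc_F\hom(F,H).$$
Some $F$ has different counts. ∎

### B.4 Step 4: Five obstructions

All constructions use Lemma B.5, with $\varphi_0$ the identity on a coherent algebra $W_0$. A *signed class* is a matrix with entries $\pm1$ on one class of $W_0$ and zero elsewhere. Each $W_\xi$ with $\xi\neq0$ will be spanned by signed classes, at most one per class, and $\varphi_\xi$ will send each to a signed class with the same support. Condition 3 of Lemma B.5 is then automatic unless $\xi,\eta$ are distinct and nonzero.

Consider the pairwise anticommuting matrices
$$\mathsf x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf y=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\mathsf z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
On $U=\mathbb F_2^2$, put
$$q_1=\mathsf y\otimes I,\qquad q_2=\mathsf z\otimes\mathsf y,\qquad q_3=\mathsf x\otimes\mathsf y,\qquad\Phi=J-2I.$$
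The $q_i$ are skew-symmetric and pairwise anticommute, and $q_i^2=q_1q_2q_3=-I$. Their supports $g_i=q_i\circ q_i$ are the three nonidentity translations of $U$. The matrix $\Phi\in\mathcal T_U$ has entries $\pm1$, and $\Phi^2=4I$. Below, $\tau,\tau'$ range over all translations of $U$.

On $\mathbb F_2\times U$, put
$$\gamma_i=\mathsf y\otimes q_i\quad(i\le3),\qquad\gamma_4=\mathsf x\otimes I,\qquad\gamma_5=\mathsf z\otimes I.$$
These are symmetric and pairwise anticommute. They satisfy $\gamma_i^2=I$ and $\gamma_1\gamma_2\gamma_3\gamma_4=-\gamma_5$.

If symmetric matrices $e_i$ pairwise anticommute and $e_i^2=\kappa I$, then
$$\Big(aI+\sum_ia_ie_i\Big)^2=\Big(a^2+\kappa\sum_ia_i^2\Big)I+2a\sum_ia_ie_i.\tag{5}$$
Hence the map $I\mapsto I$, $e_i\mapsto e_i'$ between two such families with the same $\kappa$ respects squaring.

**Lemma B.7.** *The 5-cycle, the diamond and the figure eight are $(\mathbb C,1)$-obstructions.*

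*Proof.* We take $L=\mathbb F_2$, $W_1=\operatorname{span}\{I,e_i\}$ and $\varphi_1(e_i)=e_i'$. All matrices in $W_0$ and $W_1$ will be symmetric, so the Hermitian elements of their complex spans are real. By (5), Lemma B.5 then applies.

*The 5-cycle.* Let $B=\mathbb F_2\times U\times\mathbb F_2$ and $W_0=\mathcal T_B$. Put
$$e_i=\gamma_i\otimes I\quad(i\le3),\qquad e_4=\gamma_4\otimes\mathsf x,\qquad e_5=\gamma_5\otimes\mathsf x.$$
Their supports are distinct nonidentity translations. Let $e_5'=-e_5$, and $e_i'=e_i$ otherwise. With weights $e_i\otimes E_1$ in cyclic order, the count is $\operatorname{tr}(e_1\cdots e_5)=-16$. After applying $\varphi$, it is $16$.

*The diamond and the figure eight.* Let $B=\mathbb F_2\times U\times U$. Let $W_0$ be the coherent algebra with classes $I\otimes\tau\otimes\tau'$ and $\mathsf x\otimes\tau\otimes J$. Put
$$e_i=\gamma_i\otimes\Phi\quad(i\le4),\qquad e_i'=e_i\quad(i\le3),\qquad e_4'=\gamma_4\otimes\Phi g_1.$$
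Both families are signed classes on the four classes $\mathsf x\otimes\tau\otimes J$. Both anticommute and have $\kappa=4$.

The product $e_1e_4=4\gamma_1\gamma_4\otimes I$ is supported on the class $R=I\otimes g_1\otimes I$. The product $e'_1e'_4=4\gamma_1\gamma_4\otimes g_1$ vanishes on $R$. Give the chord $uv$ of the diamond the weight $R\otimes E_0$. Give each two-edge path from $u$ to $v$ the weights $e_1\otimes E_1$ and $e_4\otimes E_1$, in this order. The count is a positive multiple of the entry sum of $R\circ(e_1e_4)\circ(e_1e_4)$. It is positive, and it becomes zero under $\varphi$.

In the figure eight, give each 4-cycle the weights $e_1\otimes E_1,\dots,e_4\otimes E_1$, starting at the shared vertex. The count is the sum of the squared diagonal entries of $e_1e_2e_3e_4\otimes E_1$. We have
$$e_1e_2e_3e_4=-16\,\gamma_5\otimes I,\qquad e'_1e'_2e'_3e'_4=-16\,\gamma_5\otimes g_1.$$
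Again the count is positive and becomes zero. ∎

**Lemma B.8.** *The banner is an $(\mathbb R,1)$-obstruction.*

*Proof.* Let $L=\mathbb F_2$, $B=\mathbb F_2\times U$ and $W_0=\mathbb R^{2\times2}\otimes\mathcal T_U$. Let
$$W_1=\left\{\begin{pmatrix}aI&p\\p'&bI\end{pmatrix}:a,b\in\mathbb R,\ p,p'\in\operatorname{span}\{I,q_1,q_2,q_3\}\right\}.$$
Let $\varphi_1$ negate the coefficients of $I$ in $p$ and $p'$. The symmetric part of $W_1$ is spanned by $I,\gamma_1,\dots,\gamma_5$, and among these $\varphi_1$ negates only $\gamma_4$. By (5), Lemma B.5 applies.

Give the cycle the weights $\gamma_1\otimes E_1,\dots,\gamma_4\otimes E_1$, starting at the vertex of degree three. Give the pendant edge the diagonal weight $\gamma_5\otimes(E_0+E_1)$, which $\varphi$ fixes. The count is $\operatorname{tr}(\gamma_5\gamma_1\gamma_2\gamma_3\gamma_4)=-8$, and it becomes $8$ under $\varphi$. ∎

With $2\times2$ blocks, the network can multiply by any symmetric matrix. The last construction must therefore hide a product of *skew-symmetric* matrices, while still producing each factor from symmetric weights.

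**Lemma B.9.** *The sun is an $(\mathbb R,2)$-obstruction.*

*Proof.* Let $\Lambda_1,\Lambda_2,\Lambda_3\in\mathcal T_U$ be the matrices $4E_\xi$ for the three nonzero $\xi\in U$. They have entries $\pm1$ and unit diagonal, and
$$\Lambda_i\Lambda_j=4\delta_{ij}\Lambda_i,\qquad\tau\Lambda_i=\pm\Lambda_i.$$
Put $\Phi_i=\Phi\circ\Lambda_i=\Lambda_i-2I$. These matrices commute and satisfy $\Phi_i^2=4I$. The eigenvalues of $\Phi_1\Phi_2\Phi_3$ are $-8,8,8,8$, so its trace is $16$.

On $B=\mathbb F_2\times U\times U\times U$, define $t=\mathsf x\otimes I\otimes I\otimes I$ and, for $i=1,2,3$,
$$\begin{aligned}
a_i&=\mathsf z\otimes q_i\otimes\Phi\otimes\Lambda_i,&\qquad b_i&=\mathsf z\otimes g_i\otimes\Lambda_i\otimes\Phi,\\
c_i&=I\otimes q_i\otimes\Phi_i\otimes\Phi_i,&R_i&=I\otimes g_i\otimes J\otimes J.
\end{aligned}$$
The matrices $a_i,b_i,c_i$ have entries $\pm1$ on $R_i$ and zero elsewhere. The entrywise product of any two of them is the third. The matrices $a_i,c_i$ are skew-symmetric, and $b_i$ is symmetric. Since $ta_i=-a_it$, the matrix $ta_i$ is symmetric too.

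Let $L=\{0,\alpha,\beta,\alpha+\beta\}$. With $k\in\{0,1\}$, define the components as follows.

| $\xi$ | Basis of $W_\xi$ | $\varphi_\xi$ |
|---|---|---|
| $0$ | $t^k(I\otimes I\otimes\tau\otimes\tau')$, $\ t^kR_i$ | identity |
| $\alpha$ | $t^k(I\otimes I\otimes I\otimes\tau)$, $\ t^ka_i$ | identity |
| $\beta$ | $I\otimes I\otimes\tau\otimes I$, $\ b_i$ | negates each $b_i$, fixes the rest |
| $\alpha+\beta$ | $I$, $\ c_i$ | negates each $c_i$, fixes $I$ |

*Entrywise products.* The first row lists the classes of a coherent algebra, and the other rows consist of signed classes. Two different nonzero components share only the classes $I,R_1,R_2,R_3$. On $R_i$, negating both $b_i$ and $c_i$ preserves the three entrywise product relations. This proves condition 3 of Lemma B.5.

*Squares.* Every $\varphi_\xi$ fixes $I$ and respects transposition. For $i\ne j$ we have $a_ia_j=b_ib_j=0$, while
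$$a_i^2=-16\,I\otimes I\otimes I\otimes\Lambda_i,\qquad b_i^2=16\,I\otimes I\otimes\Lambda_i\otimes I.$$
The translations $I\otimes I\otimes I\otimes\tau$ multiply $a_i$ by signs, and the translations $I\otimes I\otimes\tau\otimes I$ multiply $b_i$ by signs. Hence $W_\alpha$ and $W_\beta$ are algebras, and $\varphi_\alpha,\varphi_\beta$ are automorphisms.

The $c_i$ pairwise anticommute and satisfy $c_i^2=-16I$. So the symmetric elements of $W_{\alpha+\beta}$ are scalar, and $\varphi_{\alpha+\beta}$ is transposition. Each $Y\in W_{\alpha+\beta}$ satisfies $YY^\top=Y^\top Y=\nu I$ for some $\nu$. Therefore
$$\begin{pmatrix}\lambda I&Y\\Y^\top&\mu I\end{pmatrix}^2=\begin{pmatrix}(\lambda^2+\nu)I&(\lambda+\mu)Y\\(\lambda+\mu)Y^\top&(\mu^2+\nu)I\end{pmatrix}.$$
The same formula holds with $Y$ and $Y^\top$ exchanged. This proves condition 2, so Lemma B.5 gives an $(\mathbb R,2)$-isomorphism $\varphi$.

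*The count.* Let $v_1v_2v_3$ be the inner triangle of the sun. Give $v_iv_{i+1}$ the weight $b_i\otimes E_\beta$. Give the outer two-edge path from $v_i$ to $v_{i+1}$ the weights $t\otimes E_\alpha$ and $ta_i\otimes E_\alpha$, in this order. All these weights are symmetric. Summing out the outer vertex leaves
$$(a_i\otimes E_\alpha)\circ(b_i\otimes E_\beta)=\tfrac14\,c_i\otimes E_{\alpha+\beta}.$$
The count is therefore
$$4^{-3}\operatorname{tr}(c_1c_2c_3)=4^{-3}\cdot2\cdot(-4)\cdot16\cdot16=-32.$$
Exactly three weights change sign under $\varphi$, so the count becomes $32$. ∎

### B.5 Step 5: Excluding all other skeletons

By Lemma B.6, a skeleton counted by $\mathsf{Spec}(\mathbb K,s)$ has no $(\mathbb K,s)$-obstruction as a minor.

Let $S$ be in the skeleton expressivity of $\mathsf{Spec}(\mathbb C,1)$. By Lemma B.7, it has no diamond, 5-cycle or figure-eight minor. A 2-connected graph that is not a cycle contains three internally disjoint paths between two vertices, and so has a diamond minor. Thus every biconnected component of $S$ is an edge, a triangle or a 4-cycle. Two 4-cycles would give a figure-eight minor, because $S$ is connected. This is the condition in the second row.

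Every $(\mathbb C,1)$-obstruction is an $(\mathbb R,1)$-obstruction, so the same condition holds for $\mathsf{Spec}(\mathbb R,1)$. If such an $S$ contains a 4-cycle and $S\ne C_4$, then it contains a banner. Lemma B.8 excludes this, which gives the first row.

For $\mathsf{Spec}(\mathbb R,2)$, Lemma B.9 excludes a sun minor, and the 2-FWL upper bound excludes a $K_4$ minor. This gives the third row and completes the proof of Theorem 3.1. ∎

## C Proofs of the Corollaries

**Lemma C.1.** *There are graphs $G,H,\Gamma$ such that $G,H$ are equivalent under $\mathsf{Spec}(\mathbb R,2)$, while $\mathsf{Spec}(\mathbb R,1)$ separates the categorical products $G\times\Gamma$ and $H\times\Gamma$.*

*Proof.* Apply Lemma B.6 to the construction of Lemma B.9. This gives equivalent graphs $G,H$ and a parallel sun $F$ with different counts. All matrices in that construction have constant row sums, so $G,H$ are regular of the same positive degree.

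Let $\Gamma$ be a triangle on $\{1,2,3\}$, with one pendant vertex at 2 and two at 3. Suppose the products are equivalent under $\mathsf{Spec}(\mathbb R,1)$, and take $\varphi$ from Lemma B.2. The vertex sets lying over $1,2,3$ are identified by their degrees, so their diagonal indicator matrices are visible.

For a matrix $Y$ defined on $G$ and $H$, let $[Y]_{ij}$ be the symmetric matrix on the product with $Y$ in block $(i,j)$, $Y^\top$ in block $(j,i)$, and zeros elsewhere. Call $Y$ *good* if $[Y]_{ij}$ is visible for all distinct $i,j\in\{1,2,3\}$.

The adjacency matrix is good, and good matrices are closed under transposition and $\circ$. They are closed under products too, because
$$[Y]_{il}\bullet[Y']_{lj}=[YY']_{ij}\qquad\text{for }\{i,j,l\}=\{1,2,3\}.$$
The count of a parallel sun is the entry sum of $(Y_1Y_2)\circ Y_3^\top$, where each $Y_i$ is built from $A$ by products and $\circ$. So $\hom(F,G)=\hom(F,H)$, a contradiction. ∎

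**Proof of Corollary 3.3.** We have $\hom(F,G\times\Gamma)=\hom(F,G)\hom(F,\Gamma)$. Thus, for a model with a homomorphism expressivity, equivalence of $G,H$ implies equivalence of $G\times\Gamma,H\times\Gamma$. By Lemma C.1, every model in the stated range violates this. ∎

**Proof of Corollary 3.4.** In a Subgraph GNN or Local 2-GNN, new colors are entrywise functions of $X$, $AX$ and $XA$, where $X$ ranges over the indicators of old colors. Pooling uses only row sums and entry sums. By Lemma B.3(3), both models are bounded by $\mathsf{Spec}(\mathbb R,2)$.

Both have a homomorphism expressivity (Zhang et al., 2024a). So they fail to separate the products in Lemma C.1, which all our adaptive models separate.

It remains to find graphs that are equivalent under $\mathsf{Spec}(\mathbb C,1)$ but separated by both models. Take the graphs (3) built from the diamond obstruction. Consider the matrices whose entries are given by the same function of the Subgraph GNN colors in both graphs. They include $I$, and are closed under entrywise functions and $X\mapsto XA$. By (4), they include each $C_a\otimes J$, and hence
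$$(C_a\otimes J)A-(N-1)\,C_a\otimes J=\sum_j\varepsilon_j(n+1)^j\,C_aC_j\otimes J.$$
In $H$, each $C_j$ is read as $\varphi(C_j)$.

The entries of $C_aC_j$ are integers between $0$ and $n$, so this sum determines each of them. By linearity, we obtain $XY\otimes J$ for all symmetric $X,Y\in W$. The weighted diamond count of Lemma B.7 is thus, up to the factor $N^2$, the entry sum of a function of the colors. It differs between $G$ and $H$, so the Subgraph GNN separates them. The same argument applies to Local 2-GNN. ∎

**Proof of Corollary 3.5.** In the 5-cycle construction of Lemma B.7, the matrices
$$m_i=(e_i\circ e_i)\otimes E_0+e_i\otimes E_1\qquad(i=1,\dots,5)$$
are disjoint perfect matchings on 32 vertices. Give label $i$ to $m_i$ in one graph and to $\varphi(m_i)$ in the other. The induction in Lemma B.2 applies with these initial colors, so the graphs are equivalent.

The product $m_1\cdots m_5=I\otimes(E_0-E_1)$ has trace zero, while $\varphi(m_1)\cdots\varphi(m_5)=I$ has trace 32. These traces count the closed walks labeled $1,2,3,4,5$. Such a walk has no loops and never immediately reverses an edge, even cyclically, so it is a 5-cycle. The labels fix its starting point and direction, so each cycle is counted once. ∎
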